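\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Link Reversal Without Cuts: Loop-Free Backpressure Routing\\ with Interference and Multiple Commodities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loop-free backpressure routes packets on a directed acyclic graph (DAG) and reverses the links that enter the set of overloaded nodes. Its correctness rests on the max-flow min-cut theorem. We ask whether link reversal can work where that theorem fails, that is, under wireless interference or with several commodities.

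In the fluid model, the overloaded set turns out to be the wrong signal. In wired multicommodity networks with $n$ nodes, the existing rule guarantees only a $\Theta(1/n)$ fraction of the capacity region. Under interference, any algorithm that observes only overloaded sets must try $(n-3)!/2$ DAGs in the worst case. We show that ordering the nodes by their \emph{accumulated} overload succeeds in fewer than $K(n-1)/(1-\rho)$ iterations, for $K$ commodities at load $\rho<1$ and arbitrary link rates and interference. For fixed $\rho$, and link rates that may depend on the commodity, this is order optimal among algorithms that observe only overload rates.

For i.i.d.\ arrivals and channels strictly inside the capacity region, we obtain a local reversal rule with no overload threshold. With max-weight scheduling, it meets the classical backlog bound of unrestricted backpressure at an arbitrarily small reversal rate. A variant almost surely stops reversing links altogether and nearly meets the same bound.
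\end{abstract}

\section{Introduction}

Backpressure routing \cite{TE} stabilizes a network whenever the traffic is strictly inside the capacity region, but it lets packets travel in loops. Rai, Li, Paschos and Modiano \cite{RLPM} remove the loops by running backpressure on a DAG. When the DAG cannot carry the traffic, they reverse every link that points from a non-overloaded node to an overloaded one. We call this the \emph{cut rule}. For one commodity on links with separate capacities, the overloaded nodes form a minimum cut, and they use this to prove that finitely many iterations produce a DAG that supports the traffic.

The scheme is meant for wireless networks. There, however, links interfere, and the bottleneck need not be a cut. Interference is not modeled in \cite{RLPM}. The same difficulty arises with several commodities, for which \cite{RLPM} gives simulations and leaves correctness open. In this paper we ask what link reversal must observe in order to succeed without a min-cut theorem. We find that knowing \emph{which} queues grow can be no better than exhaustive search, while knowing \emph{how much} they grow gives a linear number of iterations. The rule that achieves this is simple: each node adds up its past backlog, and links point from larger totals to smaller ones.

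Several other methods suppress loops. Gallager's algorithm \cite{Gal} keeps routes loop free in wired networks by using marginal delays. In \cite{XLEE}, routes are learned from the average link rates of unrestricted backpressure. The algorithms of \cite{BSS,ABJSS} subtract a constant from the link weights; excess hops vanish as the constant grows, but the backlog needed to move packets grows with it. Universal Max-Weight \cite{SM} is loop free and throughput optimal in wireless multicommodity networks. It routes from the source along shortest paths that are recomputed in every slot, and its physical queues are proved rate stable. We keep the hop-by-hop architecture of \cite{RLPM}, and bound both the backlog and the number of changes to the DAGs.

We borrow several ideas. Orienting links by node heights goes back to Gafni and Bertsekas \cite{GB}. Our Lemma~\ref{lem:key} is a per-link relative of the ``be the leader'' inequality of online learning \cite{KV}. The description of overload by a norm minimization follows \cite{GT,SW}, and the shadow queues with inflated traffic in Section~\ref{sec:shadow} follow \cite{BSS,ABJSS}.

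Our results are the following. The first three concern the fluid model, in which queue growth rates are observed exactly.
\begin{itemize}
\item In wired multicommodity networks, the cut rule always succeeds at load $1/n$. At load $(6+o(1))/n$, with two commodities, it can stop at DAGs with zero throughput (Theorem~\ref{thm:cut}). So the guarantee of \cite{RLPM} does not extend to several commodities.
\item Reversal by accumulated overload finds supporting DAGs in fewer than $K(n-1)/(1-\rho)$ iterations at any load $\rho<1$ (Theorem~\ref{thm:fluid}). At every load, it reaches the overload vector of unrestricted backpressure in finitely many iterations (Theorem~\ref{thm:outside}).
\item When link rates are unknown, an algorithm that sees only overloaded sets needs $(n-3)!/2$ trials in the worst case (Theorem~\ref{thm:bits}). One that sees only overload rates needs $K(n-4)/6$, where for $K>1$ the link rates depend on the commodity (Theorem~\ref{thm:rates}).
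\item For i.i.d.\ arrivals and channels with slack $\epsilon>0$, a local rule keeps the classical backlog bound $B/\epsilon$ of backpressure at an arbitrarily small reversal rate (Theorem~\ref{thm:dyn}). A variant has a finite expected total number of reversals, and its backlog bound can be made arbitrarily close to $B/\epsilon+B$ (Theorem~\ref{thm:shadow}). Neither needs to know the traffic or $\epsilon$.
\end{itemize}

\section{System Model and Definitions}

\subsection{Network model}

The network is an undirected graph $G=(N,E)$ with $n$ nodes. Commodity $y\in\{1,\dots,K\}$ has a source $s_y$, a destination $d_y\ne s_y$ and an arrival rate $\lambda_y>0$. There is a queue $(i,y)$ for each node $i\neq d_y$, so there are $m=K(n-1)$ queues. We regard $\lambda$ as a vector indexed by queues, equal to $\lambda_y$ at $(s_y,y)$ and zero elsewhere. We write $|x|$ for the sum of the entries of a nonnegative vector, and $\|x\|$ for the Euclidean norm.

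An \emph{arc} is a triple $e=(i,j,y)$ with $\{i,j\}\in E$ and $i\ne d_y$. For a vector $x$ indexed by queues, put $x^y_{d_y}=0$ and let $\nabla_e x=x_i^y-x_j^y$ be the \emph{differential} on $e$. A \emph{flow} $f$ is a nonnegative vector indexed by arcs, and $\dv f$ is its outflow minus its inflow at each queue. Thus
\[
\ip{x}{\dv f}=\sum_e f_e\nabla_e x .
\]

In slot $t=1,2,\dots$ there is a nonnegative arrival vector $A(t)$ and a channel state $\omega(t)$ from a finite set. The pairs $(A(t),\omega(t))$ are i.i.d., and $A(t)$ has mean $\lambda$ and finite fourth moments. In state $\omega$, the arcs can be served at any rate vector in a nonempty compact set $\Gamma_\omega$ of flows. We assume only that $\Gamma_\omega$ is closed under decreasing coordinates. The set of long-run rates,
\[
\Gamma=\sum_\omega \Pr(\omega)\operatorname{conv}\Gamma_\omega ,
\]
is compact, convex and closed under decreasing coordinates. The network is \emph{wired} if there is one state and the only constraints are that the total flow on each link is at most its capacity. This is the model of \cite{RLPM}.

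A \emph{configuration} $D=(D^1,\dots,D^K)$ consists of an acyclic orientation of $G$ for each commodity. We write $(i,j,y)\in D$ if $D^y$ directs the link from $i$ to $j$. Let $\Gamma_D$ be the set of flows in $\Gamma$ that vanish outside $D$. A rate vector $\nu\geq0$ is \emph{feasible} if $\nu=\dv f$ for some $f\in\Gamma$, and $D$ \emph{supports} $\nu$ if $f$ can be taken in $\Gamma_D$. By path decomposition, both properties pass to smaller nonnegative vectors. The \emph{load} is at most $\rho$ if $\lambda/\rho$ is feasible.

\subsection{Backpressure on a configuration}

Let $Q(t)$ be the backlog vector at the start of slot $t$. Backpressure on $D$ chooses, with a fixed tie-breaking rule, a vector $\mu(t)\in\Gamma_{\omega(t)}$ that vanishes outside $D$ and maximizes $\ip{Q(t)}{\dv\mu(t)}$. The amounts actually sent form a flow $F(t)\le\mu(t)$, with equality on the arcs of every queue that holds enough packets for its whole allocation. Then
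\[
Q(t+1)=Q(t)+A(t)-\dv F(t).
\]
Define $W_D(x)=\max_{f\in\Gamma_D}\ip{x}{\dv f}$. Since coordinates of a flow may be set to zero,
\begin{equation}\label{eq:W}
W_D(x)\ge\sum_{e\in D}f_e\,(\nabla_e x)^+\qquad\text{for every } f\in\Gamma .
\end{equation}

Let $\F_t$ be the history before slot $t$, and let $V(t)=\frac12\|Q(t)\|^2$. Suppose that the configuration $D(t)$ used in slot $t$ is determined by $\F_t$. For each queue $v$ we have $Q_v(t+1)\le(Q_v(t)-\mu_v^{\rm out})^++\mu_v^{\rm in}+A_v(t)$. Squaring gives the standard drift inequality \cite{Nee}
\begin{equation}\label{eq:drift}
\E[V(t+1)-V(t)\mid\F_t]\le B+\ip{\lambda}{Q(t)}-W_{D(t)}(Q(t)),
\end{equation}
where
\[
B=\tfrac12\,\E\max_{\mu\in\Gamma_{\omega(t)}}\sum_v\bigl[(\mu_v^{\rm out})^2+(\mu_v^{\rm in}+A_v(t))^2\bigr].
\]
If $\lambda+\epsilon\one$ is feasible, the classical bound on the average backlog of unrestricted backpressure is $B/\epsilon$.

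\subsection{Properties of the overload vector}

The \emph{overload vector} $q(D)$ is the point of minimum Euclidean norm in the compact convex set $\{\lambda-\dv f: f\in\Gamma_D\}$. It is zero exactly when $D$ supports $\lambda$. Node $i$ is \emph{overloaded} for commodity $y$ if $q_i^y(D)>0$.

\begin{lemma}\label{lem:q}
Let $f\in\Gamma_D$ and $q=\lambda-\dv f$. Then $q=q(D)$ if and only if $\ip{q}{\dv f}=W_D(q)$. In that case:
\begin{enumerate}
\item $W_D(q)=\ip{\lambda}{q}-\|q\|^2$;
\item $f_e=0$ whenever $\nabla_e q<0$;
\item $0\le q_i^y\le q_{s_y}^y$ for all $i$ and $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $q$ of a convex set has minimum norm if and only if $\ip{q}{q'-q}\ge0$ for all $q'$ in the set. This is the stated condition, and it gives the first property. The second holds because otherwise setting $f_e$ to zero would increase $\ip{q}{\dv f}$.

By the second property, no flow of commodity $y$ leaves the set $\{i:q_i^y<0\}$. The sum of $q^y$ over this set is therefore nonnegative, so the set is empty. Similarly, the set $\{i:q_i^y>q^y_{s_y}\}$ receives neither flow nor arrivals. The sum of $q^y$ over it is nonpositive, so it is empty too.
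\end{proof}

For one commodity in a wired network, the condition of Lemma~\ref{lem:q} also characterizes the lexicographically smallest overload vector \cite{GT}, so $q(D)$ is the vector used in \cite{RLPM}. The next lemma shows that $q(D)$ is what backpressure produces in general. Versions of its two parts are known \cite{SW,Nee}, and Appendix~\ref{app:fixed} gives a proof for our model.

\begin{lemma}\label{lem:fixed}
Run backpressure on a fixed configuration $D$ from any initial backlog. Almost surely:
\begin{enumerate}
\item $Q(t)/t\to q(D)$;
\item if $D$ supports $\lambda+\epsilon\one$ with $\epsilon>0$, then $\limsup_T\frac1T\sum_{t\le T}|Q(t)|\le B/\epsilon$.
\end{enumerate}
\end{lemma}

Neither lemma uses acyclicity. Hence the queues of unrestricted backpressure grow at the rates $q^*$, where $q^*$ is the point of minimum norm in $\{\lambda-\dv f:f\in\Gamma\}$.

\section{Link-Reversal Algorithms}

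In this section an iteration observes $q(D)$ exactly and then changes $D$. We first determine how much the cut rule guarantees, and then replace it.

\subsection{The cut rule with several commodities}

The cut rule reverses, in each $D^y$, every link $(i,j)$ with $q_i^y=0<q_j^y$. This preserves acyclicity \cite[Lemma 3]{RLPM}. It is the multicommodity algorithm of \cite[Algorithm 4]{RLPM} with error-free overload detection.

\begin{theorem}\label{thm:cut}
Consider wired networks.
\begin{enumerate}
\item If the load is at most $1/n$, the cut rule reaches a configuration that supports $\lambda$, from any initial configuration.
\item For every $n=4L+5$ with $L\ge2$, there is a network with two commodities and load at most $(6+o(1))/n$ in which the cut rule, started from the same DAG for both commodities, stops at a configuration with zero throughput.
\end{enumerate}
\end{theorem}

\begin{proof}
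Let $f$ be a flow that induces $q(D)$. Reversed links carry no flow by Lemma~\ref{lem:q}, so $f$ remains available and $\|q\|$ does not increase. If $\|q\|$ stays the same, then so does $q$, and the next iteration reverses nothing. There are finitely many configurations, so the rule stops.

Suppose that it stops with $q\ne0$, and let $Y=\{y:q^y\ne0\}$. For $y\in Y$, the overloaded set contains $s_y$ but not $d_y$, and $D^y$ directs all links on its boundary outward. Let $E'$ be the union of these boundaries, and let $c(E')$ be its capacity. Every link of $E'$ has an arc in $D$ with positive differential. Since $f$ maximizes $\sum_ef_e\nabla_eq$, it fills each such link with commodities from $Y$. The flow of commodity $y$ decomposes into simple paths from $s_y$ of total value at most $\lambda_y$. Hence $c(E')\le(n-1)\sum_{y\in Y}\lambda_y$.

On the other hand, $E'$ separates $s_y$ from $d_y$ for every $y\in Y$. If $n\lambda$ is feasible, then $c(E')\ge n\sum_{y\in Y}\lambda_y$, a contradiction. This proves the first part. The second is proved in Appendix~\ref{app:example}.
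\end{proof}

Under interference even the guarantee $1/n$ is lost. We will see in Section~\ref{sec:lower} that the cut rule can fail on five nodes at an arbitrarily small load.

\subsection{Reversal by accumulated overload}

Restricting backpressure to a DAG loses weight on the arcs that have a positive differential but point the wrong way. The following lemma shows that if the DAGs follow the \emph{sum} of the past vectors, then the total loss against any fixed flow is bounded independently of time.

\begin{lemma}\label{lem:key}
Let $x_1,\dots,x_T$ be vectors indexed by queues, let $S_t=x_1+\dots+x_t$, and let $D_1,\dots,D_T$ be configurations. Suppose there are numbers $b_e\ge0$ such that $\nabla_eS_t\le b_e$ whenever $e\notin D_t$. Then for every $f\in\Gamma$,
\[
\sum_{t=1}^TW_{D_t}(x_t)\ \ge\ \ip{S_T}{\dv f}-\sum_eb_ef_e .
\]
\end{lemma}

\begin{proof}
Fix an arc $e$, and let $\tau$ be the last index with $e\notin D_\tau$. If there is none, put $\tau=0$ and $S_0=0$. Then
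\[
\sum_{t:\,e\in D_t}(\nabla_ex_t)^+\ \ge\ \sum_{t>\tau}\nabla_ex_t\ =\ \nabla_eS_T-\nabla_eS_\tau\ \ge\ \nabla_eS_T-b_e .
\]
Multiply by $f_e$, sum over $e$, and apply \eqref{eq:W} for each $t$.
\end{proof}

Algorithm~\ref{alg:fluid} applies this to normalized overload vectors. Each $D^y_k$ follows a total order of the nodes, so it is acyclic. The tie-breaking orders can be chosen to make $D_1$ any given configuration.

\begin{algorithm}[h]
\caption{Reversal by accumulated overload}\label{alg:fluid}
\begin{algorithmic}[1]
\State Fix a tie-breaking order of the nodes for each commodity, and set $S_0\gets0$
\For{$k=1,2,\dots$}
\State For each $y$, form $D_k^y$ by directing every link toward the end with smaller $S^y_{k-1}$
\State Observe $q_k=q(D_k)$, and stop if $q_k=0$
\State $S_k\gets S_{k-1}+q_k/\ip{\lambda}{q_k}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fluid}
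If the load is at most $\rho<1$, Algorithm~\ref{alg:fluid} stops at a configuration that supports $\lambda$ after fewer than $K(n-1)/(1-\rho)$ updates.
\end{theorem}

\begin{proof}
Suppose that $q_1,\dots,q_T$ are nonzero, and put $x_k=q_k/\ip{\lambda}{q_k}$. By the third property in Lemma~\ref{lem:q}, the denominator is positive and the entries of $x_k^y$ lie in $[0,1/\lambda_y]$. If $e=(i,j,y)\notin D_k$, then $\nabla_eS_{k-1}\le0$, and so $\nabla_eS_k\le1/\lambda_y$. Thus Lemma~\ref{lem:key} applies with $b_e=1/\lambda_y$. Substituting the first property in Lemma~\ref{lem:q}, we obtain for every $f\in\Gamma$
\begin{equation}\label{eq:master}
\sum_{k=1}^T\frac{\|q_k\|^2+\ip{q_k}{\dv f-\lambda}}{\ip{\lambda}{q_k}}\ \le\ \sum_{y}\frac{|f^y|}{\lambda_y},
\end{equation}
where $f^y$ is the part of $f$ that belongs to commodity $y$.

Choose $f$ with $\dv f=\lambda/\rho$ and remove its cycles, so that $|f^y|\le(n-1)\lambda_y/\rho$. Every term on the left of \eqref{eq:master} exceeds $1/\rho-1$, and the right side is at most $K(n-1)/\rho$. Hence $T<K(n-1)/(1-\rho)$.
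\end{proof}

The bound does not involve the link rates, the interference constraints or the relative sizes of the commodities. The same proof replaces $n-1$ by $H$ if $\lambda/\rho$ can be routed on paths of at most $H$ hops.

\subsection{Arrivals on and outside the boundary}

When there is no slack, the algorithm still does as well as unrestricted backpressure.

\begin{theorem}\label{thm:outside}
For every $\lambda$, Algorithm~\ref{alg:fluid} changes the configuration only finitely often, and the final configuration has overload vector $q^*$. In particular, it supports $\lambda$ whenever $\lambda$ is feasible.
\end{theorem}

\begin{proof}
If the algorithm stops, then $q_k=0=q^*$. Otherwise, apply \eqref{eq:master} to a flow with $\lambda-\dv f=q^*$. Since $q^*$ has minimum norm, $\ip{q^*}{q_k-q^*}\ge0$. The numerator of the $k$th term is therefore
\[
\ip{q_k}{q_k-q^*}\ge\|q_k-q^*\|^2 .
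\]
The terms take finitely many values and their sum is bounded, so $q_k=q^*$ for all large $k$. From then on each $\nabla_eS_k$ is an affine function of $k$, and its sign is eventually constant.
\end{proof}

\section{Distributed Dynamic Algorithm}

Lemma~\ref{lem:key} holds for arbitrary vectors, so we can apply it directly to queue lengths. There is then no need to detect overload or to wait for growth rates to appear. Fix weights $a_1\ge a_2\ge\dots>0$ and let
\[
S(t)=\sum_{\tau\le t}a_\tau Q(\tau).
\]
The \emph{height} of queue $v$ is the integer $\lfloor S_v(t)\rfloor$. A link can be reversed only when the height at one of its ends changes, so we count height changes. The orientation rule in Algorithm~\ref{alg:dyn} is local. The scheduling step is the usual max-weight computation, which is also local in wired networks.

\begin{algorithm}[h]
\caption{Reversal by accumulated backlog (node $i$, slot $t$)}\label{alg:dyn}
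\begin{algorithmic}[1]
\ForAll{commodities $y$}
\State $S_i^y\gets S_i^y+a_tQ_i^y(t)$
\State If $\lfloor S_i^y\rfloor$ has changed, announce it to the neighbors
\State Direct each incident link toward the smaller height, breaking ties by node ID
\EndFor
\State Run backpressure on the resulting configuration $D(t)$
\end{algorithmic}
\end{algorithm}

Throughout this section the network starts empty, and $\lambda+\epsilon\one$ is feasible for some $\epsilon>0$ that the nodes do not know. Put $\Phi=(n-1)(|\lambda|+m\epsilon)$. We call the weights \emph{decaying} if $\sum_ta_t\le1$ and $\sum_tt\,a_t=\infty$. An example is $a_t=1/(t(t+1))$.

\begin{theorem}\label{thm:dyn}
Under these assumptions, Algorithm~\ref{alg:dyn} has the following properties.
\begin{enumerate}
\item If $a_t=a$ for any constant $a>0$, then
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E|Q(t)|\le\frac B\epsilon ,
\]
and the long-run expected number of height changes per slot is at most $aB/\epsilon$.
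\item If the weights are decaying, the expected total number of height changes is at most $(B+\Phi)/\epsilon$. Almost surely the configuration is eventually constant, the final configuration supports $\lambda$, and $Q(t)/t\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a flow $f\in\Gamma$ without cycles such that $\dv f=\lambda+\epsilon\one$. Then $|f|\le\Phi$. If $e\notin D(t)$, the height of its tail is at most that of its head, so $\nabla_eS(t)<1$. Lemma~\ref{lem:key} with $x_t=a_tQ(t)$ and $b_e=1$ gives, on every sample path,
\begin{equation}\label{eq:path}
\sum_{t\le T}a_tW_{D(t)}(Q(t))\ \ge\ \ip{\lambda}{S(T)}+\epsilon|S(T)|-\Phi .
\end{equation}
Since $V(1)=0$ and the weights are nonincreasing, summation by parts shows that $\sum_{t\le T}a_t(V(t+1)-V(t))\ge0$. Multiply \eqref{eq:drift} by $a_t$, take expectations, sum over $t$, and use \eqref{eq:path}. The result is
\begin{equation}\label{eq:S}
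\epsilon\,\E|S(T)|\ \le\ B\sum_{t\le T}a_t+\Phi .
\end{equation}
Heights are nondecreasing integers, so at most $|S(T)|$ height changes occur by slot $T$. For constant weights, \eqref{eq:S} now gives the first part.

For decaying weights, \eqref{eq:S} gives $\E|S(\infty)|\le(B+\Phi)/\epsilon$. Thus almost surely $S(\infty)$ is finite and the configuration is eventually equal to some $D_\infty$. For each slot $t_0$ and configuration $D$, consider the process that starts from $Q(t_0)$ and runs backpressure on $D$ with the same arrivals and channels. There are countably many such processes, so Lemma~\ref{lem:fixed} holds for all of them almost surely. The actual process eventually coincides with one of them, and hence $Q(t)/t\to q(D_\infty)$. Finally, $\sum_ta_t|Q(t)|<\infty$ and $\sum_tt\,a_t=\infty$ force $q(D_\infty)=0$.
\end{proof}

In the first part, rare reversals cost only the transient term $\Phi/(a\epsilon T)$ in the backlog bound. In the second, a packet that arrives after the last reversal never revisits a node, so only finitely many packets ever traverse a loop.

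\subsection{Algorithm modification for bounded backlog}\label{sec:shadow}

The second part of Theorem~\ref{thm:dyn} does not say how much slack the final configuration has. To secure slack, we let the heights respond to slightly inflated traffic. Since $\epsilon$ is unknown, the inflation at each queue decreases as its height grows.

Fix $\gamma\in(0,1)$ and decaying weights. The nodes keep counters $Z(t)$, initially zero, and compute their heights from $S(t)=\sum_{\tau\le t}a_\tau Z(\tau)$. The counters evolve as the backlog of a simulated copy of the network. The copy has the same channel states, runs its own backpressure on $D(t)$, and receives the arrivals $A(t)+\delta(t)$, where
\[
\delta_v(t)=(1+S_v(t))^{-\gamma}.
\]
Real packets are routed by backpressure on $D(t)$ using the real backlog $Q(t)$. Let $B'$ be the constant $B$ with $A(t)+\one$ in place of $A(t)$, and put
\[
M=\frac{m^\gamma}{(1-\gamma)\epsilon}+\Bigl(m+\frac{B'+\Phi}{\epsilon}\Bigr)^{\gamma}.
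\]

\begin{theorem}\label{thm:shadow}
Under the assumptions of this section, the modified algorithm makes at most $M^{1/\gamma}$ height changes in expectation. In particular, the configuration is almost surely eventually constant. The real backlog satisfies
\[
\E\Bigl[\limsup_{T\to\infty}\frac1T\sum_{t\le T}|Q(t)|\Bigr]\le BM .
\]
\end{theorem}

\begin{proof}
The counters satisfy \eqref{eq:drift} with $B'$ and $\lambda+\delta(t)$ in place of $B$ and $\lambda$. The derivation of \eqref{eq:S} therefore gives
\[
\epsilon\,\E|S(T)|\le B'+\Phi+\E\sum_v\sum_{t\le T}a_tZ_v(t)\delta_v(t).
\]
Because $a_tZ_v(t)=S_v(t)-S_v(t-1)$, the inner sum is at most
\[
\int_0^{S_v(T)}(1+z)^{-\gamma}\,dz\le\frac{(1+S_v(T))^{1-\gamma}}{1-\gamma}.
\]
Let $X=m+\E|S(T)|$, which is finite. By concavity, $\E\sum_v(1+S_v(T))^{1-\gamma}\le m^\gamma X^{1-\gamma}$. Hence
\[
X\le\alpha X^{1-\gamma}+\beta,\qquad\text{where }\alpha=\frac{m^\gamma}{(1-\gamma)\epsilon},\quad\beta=m+\frac{B'+\Phi}{\epsilon}.
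\]
If $X\ge\beta$, dividing by $X^{1-\gamma}$ gives $X^\gamma\le\alpha+\beta^\gamma=M$. If $X<\beta$, this bound is immediate. Letting $T\to\infty$, we get $m+\E|S(\infty)|\le M^{1/\gamma}$. This bounds the number of height changes and shows that a final configuration $D_\infty$ exists almost surely.

Since $\sum_ta_t|Z(t)|<\infty$ and $\sum_tt\,a_t=\infty$, we have $Z(t)/t\to0$ along a subsequence. By the law of large numbers for the channel states, the time-averaged flow of the copy converges along a further subsequence to some $f\in\Gamma_{D_\infty}$. Its time-averaged arrivals converge to $\lambda+\delta(\infty)$, so $\dv f=\lambda+\delta(\infty)$. Thus $D_\infty$ supports $\lambda+\hat\epsilon\one$, where $\hat\epsilon=(m+|S(\infty)|)^{-\gamma}$.

Now apply the second part of Lemma~\ref{lem:fixed} to the countable family of processes used in the proof of Theorem~\ref{thm:dyn}, taking for each $D$ the largest slack that it supports. Almost surely, the upper limit of the average real backlog is at most $B/\hat\epsilon$. By Jensen's inequality, $\E[1/\hat\epsilon]\le M$.
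\end{proof}

For $\gamma=1/2$, the expected number of height changes is at most $8m/\epsilon^2+2m+2(B'+\Phi)/\epsilon$. As $\gamma\to0$, the backlog bound tends to $B/\epsilon+B$, at the price of a larger bound on the number of changes.

\section{Complexity Analysis}\label{sec:lower}

We now show that overload magnitudes are necessary, and that Theorem~\ref{thm:fluid} is order optimal in $n$ and $K$. A \emph{search algorithm} knows $G$ and the traffic, but not $\Gamma$. It tries configurations one after another and receives feedback on each, until one supports $\lambda$. It may be centralized and randomized, and it may move to any configuration in one step. The cut rule and Algorithm~\ref{alg:fluid} are search algorithms.

\subsection{Networks with hidden paths}

Fix $n\ge5$, $K\ge1$ and $\rho\in(0,1)$. The graph consists of a clique on $n-1$ nodes, two of which are $s$ and $r$, and a node $d$ adjacent only to $r$. Every commodity goes from $s$ to $d$. Commodity $y$ has a hidden Hamiltonian path $\pi^y$ from $s$ to $d$, for which there are $(n-3)!$ choices. Put
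\[
\eta=\frac{\rho}{3Kn^2},\qquad\sigma_y=(3n/\eta)^{y-1},\qquad\lambda_y=3n/\sigma_y .
\]
All links share one channel. Sending a unit of commodity $y$ takes time $\eta\sigma_y$ on a link of $\pi^y$ and time $\sigma_y$ on any other link. The set $\Gamma$ consists of the flows of total time at most one. Routing $\lambda/\rho$ on the hidden paths takes time $(n-1)/n$, so the load is at most $\rho$.

An acyclic orientation $D^y$ orders the clique totally. Call the clique nodes after $s$ \emph{downstream}. The \emph{prefix} is the longest initial part of $\pi^y$ inside the clique that $D^y$ directs forward. Give length $\eta$ to the links of $\pi^y$ and length one to the others, and let $\ell_i^y$ be the distance from $s$ to $i$ in $D^y$. Then:
\begin{itemize}
\item the prefix node $j$ steps from $s$ has distance $j\eta<1$;
\item every other downstream node has distance $1$, and the remaining clique nodes are unreachable;
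\item $\ell_d^y=\ell_r^y+\eta$ if the link $\{r,d\}$ points to $d$, and $d$ is unreachable otherwise.
\end{itemize}
By Lemma~\ref{lem:q}, the flow that induces $q(D)$ decomposes into paths from $s$, and these may be taken to be shortest paths. Let $x_i^y\ge0$ be the amount of commodity $y$ whose path ends at the reachable node $i$. Then $q_i^y=x_i^y$ for $i\ne d$, where $x$ solves
\begin{equation}\label{eq:prog}
\text{minimize }\ \frac12\sum_y\sum_{i\ne d}(x_i^y)^2\quad\text{subject to }\ \sum_ix_i^y=\lambda_y\ \text{ for all }y,\qquad\sum_y\sigma_y\sum_i\ell_i^yx_i^y\le1 .
\end{equation}
Unless the prefix of $y$ covers the whole clique, we have $\ell_d^y>1$ and $x_d^y\le1/\sigma_y<\lambda_y$. So a supporting configuration must order the clique as $\pi^y$ does, for every $y$.

\subsection{Observing overloaded sets}

\begin{theorem}\label{thm:bits}
Let $n\ge5$ and $\rho\in(0,1)$. For every search algorithm whose feedback is the set of overloaded nodes, there is a single-commodity network with one shared channel and load at most $\rho$ on which it tries at least $(n-3)!/2$ DAGs in expectation.
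\end{theorem}

\begin{proof}
Take $K=1$, and call a DAG \emph{correct} if it orders the clique as $\pi^1$ does. We claim that in an incorrect DAG, the overloaded nodes are exactly $s$ and the downstream nodes.

Some node $a\ne d$ has $x_a>0$. Suppose that a reachable clique node $v$ has $x_v=0$, and let $\theta>0$ be small. If the time constraint in \eqref{eq:prog} is slack, move $\theta$ from $a$ to $v$. If it is tight, some node $u$ with $\ell_u\ge1$ has $x_u>0$, because the traffic that ends in the prefix takes time at most $3n^2\eta<1$. If $u\ne d$, move $\theta$ from $u$ to $v$. If $u=d$, then $\ell_d=1+\eta$, and we move $\theta$ from $d$ and $\eta\theta$ from $a$ to $v$. Since $\ell_v\le1$, each of these moves is feasible. Each lowers the objective to first order in $\theta$, which is a contradiction. This proves the claim.

The feedback on an incorrect DAG is thus independent of $\pi^1$. Once its random choices are fixed, the algorithm follows a fixed list of DAGs until it meets a correct one. Each DAG is correct for at most one path. For a uniformly random path, the expected number of trials is therefore at least $(n-3)!/2$, and some fixed path does no better than this average.
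\end{proof}

In particular, take an incorrect DAG in which $s$ is first and $d$ is last. Every node other than $d$ is overloaded, so the cut rule reverses nothing. The throughput stays at most $1$, although the network can carry $3n/\rho$.

\subsection{Observing overload rates}

\begin{theorem}\label{thm:rates}
Let $n\ge5$, $K\ge1$ and $\rho\in(0,1)$. For every search algorithm whose feedback is the vector $q(D)$, there is a network with load at most $\rho$ on which it tries at least $K(n-4)/6$ configurations in expectation. The network has one shared channel, and for $K>1$ its link rates depend on the commodity.
\end{theorem}

\begin{proof}
Call commodity $y$ \emph{blocking} if some downstream node $v$ lies outside its prefix. We first show that a blocking commodity hides all later ones: $x_s^z=\lambda_z$ for every $z>y$.

Both $x_v^y$ and $x_d^y$ are at most $1/\sigma_y$, so some clique node $u$ has $x_u^y\ge3/\sigma_y$. Suppose that $x_b^z>0$ for some $b\ne s$. Return an amount $\theta/(\eta\sigma_z)$ of commodity $z$ from $b$ to $s$. This frees time at least $\theta$, and to first order it raises the objective by at most $3n\theta/(\eta\sigma_z^2)\le\theta/\sigma_y^2$. Use the freed time to move $\theta/\sigma_y$ of commodity $y$ from $u$ to $v$. To first order this lowers the objective by at least $2\theta/\sigma_y^2$, a contradiction. Hence $q(D)$ is determined by $D$ and the prefixes up to and including the first blocking commodity, or by all prefixes if none is blocking.

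Draw the hidden paths independently and uniformly. For each configuration tried, scan the commodities in increasing order. For commodity $y$, walk along $\pi^y$ from $s$, and inspect the next node as long as some downstream node is unvisited. If the link to that node points backward, then $y$ is blocking and the scan ends. If all downstream nodes have been visited, pass to $y+1$. The scan determines $q(D)$, so we may give the algorithm the outcome of the scan as its feedback.

Call the first inspection of one of the $n-4$ positions after $s$ on a path an \emph{exposure}. Given everything inspected so far, the unexposed nodes between $s$ and $r$ are in uniformly random order. At each exposure there are at least two of them.

A walk that makes an exposure avoids blocking only if the exposed node immediately follows the current node in the order of $D^y$. This has conditional probability at most $1/2$. So the expected number of walks in a scan that make exposures is at most $2$. Such a walk makes more than $j$ exposures only if its first $j$ exposed nodes appear in the order of $D^y$. Its conditional expected number of exposures is therefore at most $\sum_{j\ge0}1/j!<3$. Given the past, a scan thus makes at most $6$ exposures in expectation.

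After the scan of a supporting configuration, all $K(n-4)$ exposures have occurred. If $\tau$ is the number of trials and $\E\tau<\infty$, then
\[
K(n-4)\le\sum_{k\ge1}6\Pr(\tau\ge k)=6\,\E\tau .
\]
Some fixed choice of paths does no better than this average.
\end{proof}

Theorems~\ref{thm:fluid} and~\ref{thm:rates} show that, for every fixed $\rho<1$, the worst-case number of trials in our model is $\Theta(Kn)$.

\section{Conclusion}

Link reversal does not depend on the max-flow min-cut theorem, provided that it uses the sizes of the queues. Ordering nodes by accumulated overload finds supporting DAGs under general interference and with any number of commodities, whereas the overloaded set alone can carry no useful information. Under i.i.d.\ arrivals and channels with slack, the same principle gives a local rule that keeps the classical backlog bound, and a variant that settles on fixed DAGs.

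Three questions remain. We bound the number of reversals, but not the time at which the last one occurs. We have not shown that the factor $1/(1-\rho)$ in Theorem~\ref{thm:fluid} is necessary. Finally, our backlog results compare upper bounds, and it would be useful to know when the actual delay is smaller than that of unrestricted backpressure.

\appendix

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

We use the following fact twice. Suppose that $Y_t\ge0$, $\E Y_1<\infty$ and $\E[Y_{t+1}\mid\F_t]\le Y_t+c$ for a constant $c \geq 0$. For $p>1$, the process $Y_t/t^p+c\sum_{\tau>t}\tau^{-p}$ is a nonnegative supermartingale whose mean tends to zero. Hence $Y_t/t^p\to0$ almost surely.

\begin{proof}[Proof of the first part]
Write $q=q(D)=\lambda-\dv f$ with $f\in\Gamma_D$. Let $X(t)=Q(t)-tq$, and let $\bar F=\E[F(t)\mid\F_t]\in\Gamma_D$. The increment of $X$ has a bounded conditional second moment and conditional mean $\dv(f-\bar F)$.

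A queue $v$ falls short of its allocation only if $Q_v(t)<\mu_v^{\rm out}$. Therefore $\ip{Q(t)}{\dv(\mu(t)-F(t))}\le\sum_v(\mu_v^{\rm out})^2$, and
\[
\ip{Q(t)}{\dv\bar F}\ge W_D(Q(t))-2B\ge\ip{Q(t)}{\dv f}-2B .
\]
By Lemma~\ref{lem:q}, $\ip{q}{\dv(f-\bar F)}\ge0$. Together these give $\ip{X(t)}{\dv(f-\bar F)}\le2B$. The fact above now applies to $Y_t=\|X(t)\|^2$ with $p=2$.
\end{proof}

\begin{proof}[Proof of the second part]
By \eqref{eq:drift}, the drift of $V$ is at most $B-\epsilon|Q(t)|$. It follows that $\sum_{t\le T}\E|Q(t)|=O(T)$, and so $\sum_t|Q(t)|\,t^{-5/4}<\infty$ almost surely. The fact above, with $Y_t=V(t)$ and $p=3/2$, gives $\|Q(t)\|=o(t^{3/4})$. Hence $\sum_t\|Q(t)\|^2/t^2<\infty$ almost surely.

Let $\xi_t=V(t+1)-\E[V(t+1)\mid\F_t]$. Since the arrivals have finite fourth moments, $\E[\xi_t^2\mid\F_t]=O(1+\|Q(t)\|^2)$. The strong law for martingales then gives $\frac1T\sum_{t\le T}\xi_t\to0$ almost surely. The claim follows from
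\[
\epsilon\sum_{t\le T}|Q(t)|\le V(1)+BT+\sum_{t\le T}\xi_t .\qedhere
\]
\end{proof}

\section{Proof of the Second Part of Theorem~\ref{thm:cut}}\label{app:example}

Each commodity will fill a long path whose links form the boundary of the other commodity's overloaded set.

\paragraph{The network.}
The nodes are $u_1,\dots,u_{2L}$, $v_1,\dots,v_{2L}$, $w_1,w_2,w,d_1,d_2$. The sources are $s_1=u_{2L}$ and $s_2=v_{2L}$, and $\lambda_1=\lambda_2=4L^2+15L-3$. The network has a mirror symmetry that fixes $w$ and exchanges $u_i$ with $v_i$, $w_1$ with $w_2$, $d_1$ with $d_2$, and the two commodities. Its links are the following, together with their mirror images.
\begin{itemize}
\item \emph{Path links} $\{u_{i+1},u_i\}$ of capacity $c_i$, where $c_i=i(i+1)$ for $1\le i\le2L-2$ and $c_{2L-1}=2L(2L-1)+4L-2$.
\item \emph{Thin links} $\{s_1,v_i\}$ of capacity $1$, for even $i<2L$.
\item \emph{Wide links} of capacity $2\sum_ic_i$. These are $\{u_i,w_1\}$ for even $i$, $\{u_i,d_2\}$ for odd $i$, and $\{w_1,w\}$.
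\end{itemize}
Commodity 1 can use every link of the $v$-path at full capacity, along routes of the form
\[
s_1\to w_1\to w\to w_2\to v_{\rm even}\to v_{\rm odd}\to d_1 .
\]
Commodity 2 can use the mirror routes at the same time. Since $\sum_ic_i\ge(8L^3-2L)/3$, the load is at most $(3/2+o(1))/L=(6+o(1))/n$.

\paragraph{The first iteration.}
Start both commodities from the DAG given by the node order
\[
u_{2L},v_{2L},u_{2L-1},v_{2L-1},\dots,u_1,v_1,w_1,w_2,w,d_1,d_2 .
\]
This DAG is mirror symmetric. Let $U$ consist of $w_2$ and the nodes $v_i$ with $i<2L$ even, and put $\theta=(L-1)/|U|\in(0,1)$.

Let commodity 1 fill the $u$-path and the thin links at $s_1$. On the wide links, let it send $8L$ from $s_1$ to $w_1$, $4L$ from $w_1$ to $w$, $4L-2$ from $u_{2L-1}$ to $d_2$, and $1-\theta$ from each $v_i\in U$ to $w_2$. Let commodity 2 use the mirror flow. Flow conservation gives the following overload for commodity 1:
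\[
\begin{array}{c|ccccc}
\text{node}&u_i&w_1,\,w&d_2&\text{nodes of }U&\text{other nodes}\\\hline
q^1&2i&4L&4L-2&\theta&0
\end{array}
\]
To apply Lemma~\ref{lem:q}, we check that the flow maximizes $\sum_ef_e\nabla_eq$ on every link. Up to symmetry there are three cases.
\begin{itemize}
\item A link of the $u$-path is filled by commodity 1, whose differential is $2$. The differential of commodity 2 is less than $1$ in either direction.
\item A thin link $\{s_1,v_i\}$ is filled by commodity 1, whose differential is $4L-\theta$. The differential of commodity 2 is at most $2i\le4L-4$ in either direction.
\item On wide links, every arc of the configuration has a nonpositive differential, and flow is sent only where the differential is zero.
\end{itemize}
So this is the overload vector. In $D^1$, the cut rule reverses the wide link from $s_2$ to $w_2$, the thin links at $s_2$, and the links of the $v$-path that point from an odd node to an even node. The mirror images are reversed in $D^2$.

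\paragraph{The second iteration.}
Add $s_2$ to $U$, so that now $\theta=(L-1)/(L+1)$. Let commodity 1 send $1-\theta$ to $w_2$ from each $v_i$ with $i<2L$ even, and $\theta$ from $w_2$ to $s_2$. Keep the rest of its flow unchanged, and use the mirror flow for commodity 2. The table and the three checks remain valid, so we again have the overload vector.

The nodes that are not overloaded for commodity 1 are now $d_1$ and the odd nodes $v_i$. The only links that join them to overloaded nodes are those of the $v$-path, and in $D^1$ all of these point from even nodes to odd nodes. By symmetry, the same holds for commodity 2. The cut rule therefore stops. No flow of either commodity reaches its destination, so the throughput is zero. \qed

\end{document}
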